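# A short proof of the $L^\infty$ estimate and the optimality conditions for a class of infinite horizon parabolic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Kunisch derived first and second order optimality conditions for infinite horizon tracking problems governed by semilinear parabolic equations in dimension $n\le3$. Their analysis rests on an $L^\infty$ estimate for square integrable states. We give short proofs of the estimate and of the optimality conditions, under a subset of their hypotheses. The estimate follows from Gronwall's lemma and a geometric series. It holds for nonlinearities satisfying a sign condition and a local bound on the derivative, and it does not require square integrability. The optimality conditions, which also need a lower bound on this derivative near zero, follow from one exact identity for the cost. The second order conditions cover $L^2$-ball and box constraints, for $C^2$ nonlinearities with locally bounded second derivative.

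**Keywords.** Infinite horizon control, semilinear parabolic equations, $L^\infty$ estimates, optimality conditions

**AMS classification.** 35K58, 49K20

## 1 Introduction

This paper is concerned with the problem

$$
\text{(P)}\qquad \min_{u\in U_{ad}} J(u)=\frac12\int_Q (y_u-y_d)^2\,dx\,dt+\frac\nu2\int_{Q_\omega}u^2\,dx\,dt ,
$$

in which $\nu>0$ and the state $y_u$ solves

$$
\begin{cases}\partial_t y-\Delta y+ay+f(x,t,y)=g+u\chi_\omega &\text{in } Q=\Omega\times(0,\infty),\\ \partial_n y=0 \text{ on } \partial\Omega\times(0,\infty),\quad y(0)=y_0 &\text{in }\Omega .\end{cases}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, $\omega\subset\Omega$ has positive measure, and $Q_\omega=\omega\times(0,\infty)$. The data satisfy $a,y_0\in L^\infty(\Omega)$, $0\le a\not\equiv0$, and $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$. Throughout,

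$$
p\in[2,\infty]\quad\text{and}\quad p>\frac4{4-n}.
$$

The set $U_{ad}$ consists of all $u\in L^2(Q_\omega)$ with $u(t)\in K_{ad}$ for a.a. $t$, where $K_{ad}\subset L^2(\omega)$ is closed, convex, and bounded. The second order conditions concern the two sets

$$K_{ad}=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\},\qquad 0<\gamma<\infty,\tag{1.2}$$

$$K_{ad}=\{v\in L^2(\omega):\alpha\le v\le\beta\text{ a.e.}\},\qquad-\infty<\alpha<\beta<\infty.\tag{1.3}$$

The Carathéodory function $f$ is $C^1$ in its last variable. We denote derivatives in that variable by primes and omit the arguments $(x,t)$. The following hypotheses are understood for a.a. $(x,t)\in Q$, with constants independent of $(x,t)$. We always assume

$$f(0)=0,\qquad \exists M_f>0:\ f(s)s\ge0\quad\forall|s|\ge M_f,\tag{1.4}$$

$$\forall M>0\ \exists C_M:\ |f'(s)|\le C_M\quad\forall|s|\le M.\tag{1.5}$$

In Sections 2 and 3 we also assume

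$$\exists m_f>0,\ C_f>0,\ \delta\in[0,1):\ f'(s)\ge-C_f|s|-\delta a\quad\forall|s|\le m_f.\tag{1.6}$$

In Section 3 we further assume that $f$ is $C^2$ in its last variable, with

$$\forall M>0\ \exists C'_M:\ |f''(s)|\le C'_M\quad\forall|s|\le M.\tag{1.7}$$

**Remark 1.1.** These hypotheses are implied by those of the corresponding results in [4]. The second order theory there assumes $f'(0)\ge-\delta a$, which together with (1.7) gives (1.6). Two hypotheses of [4] are not needed here: the monotonicity of $f$ for $|s|\ge M_f$, and the uniform continuity of $f''$.

Casas and Kunisch obtained first order conditions for problems of this type in [3], as limits of finite horizon conditions. In [4] they proved that square integrable states are bounded, and built a first and second order theory on this estimate. Other data and boundary conditions are treated in [5], again for square integrable solutions. The results of [4] are used in the recent papers [2, 10], and the weighted estimate in [6, Theorem 2.3] is obtained by following the proof in [4].

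We give new proofs of the estimate [4, Theorem A.2] and of the optimality conditions [4, Theorems 2.4 and 3.5–3.8]. No result of the papers just mentioned is used. There are three simplifications.

First, the proof of the estimate in [4] runs a nonlinear recursion for time integrals of powers of the measures of level sets. It uses a parabolic embedding theorem, treats $n=1$ separately, and needs $y\in L^2(Q)$ to start the recursion. We bound the level sets at each time instead. If they have measure at most $m$, the part of the solution above the level is damped at a rate of order $m^{-2/n}$. Gronwall's lemma then shows that a small increase of the level replaces $m$ by $m/4$. The starting value is $m=|\Omega|$, so the length of the time interval never enters.

Second, we do not use the implicit function theorem or any differentiability theory for the control-to-state mapping. Since states are now known to be bounded before they are known to be square integrable, one energy inequality gives their Lipschitz dependence on the control in $L^2(Q_\omega)$. An exact identity then yields both Taylor expansions of $J$.

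Third, for the necessary second order conditions we project $\bar u+\rho v$ onto $U_{ad}$. This works for every critical direction $v$, and it replaces the approximations of $v$ and the admissible curves constructed in [4].

The ingredients have a long history. Truncation at increasing levels is due to De Giorgi and Stampacchia; see [13], and [11] for the parabolic version followed in [4]. The supremum in time of the measures of level sets is used in [15, Chapter 4] for bounded sources. Grigor'yan [9] used Faber–Krahn inequalities to obtain differential inequalities for solutions of the heat equation. The coercivity argument for large times in Lemma 2.1 is adapted from [4, Theorem A.3]. The contradiction argument for sufficiency is the usual one [1, 4, 7], and curvature terms like the one produced by (1.2) are studied in general in [8].

Section 2 contains the first order conditions and Section 3 the second order conditions. The $L^\infty$ estimate is proved in the Appendix, which is independent of these sections and can be read first. The results of [4] on existence of minimizers and on finite horizon approximation are not discussed.

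**Notation and standard facts.** We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_p$ for that of $L^p(0,T;L^2(\Omega))$ on the time interval at hand. The subscripts $\omega$ and $U$ refer to $L^2(\omega)$ and $U=L^2(Q_\omega)$. We set $Q_T=\Omega\times(0,T)$, $V=H^1(\Omega)$,

$$W(0,T)=\{y\in L^2(0,T;V):\partial_ty\in L^2(0,T;V^*)\},\qquad W=W(0,\infty),$$

and $\langle Ay,z\rangle=\int_\Omega(\nabla y\cdot\nabla z+ayz)\,dx$. We use the following facts, in which $T<\infty$.

- **(F1)** There is $c_a>0$ with $\langle Az,z\rangle\ge c_a\|z\|_V^2$. The embeddings $V\subset L^4(\Omega)$ and $W^{1,1}(\Omega)\subset L^{n/(n-1)}(\Omega)$ are continuous, with $n/(n-1)=\infty$ if $n=1$.
- **(F2)** The space $W(0,T)$ embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(Q_T)$, and integration by parts in time is valid in it [12, Chapter III]. For $y\in W(0,T)$ and $k\in\mathbb R$, the function $\|(y(t)-k)^+\|^2$ is absolutely continuous, with derivative $2\langle\partial_ty,(y-k)^+\rangle$ [14].
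- **(F3)** Let $F(x,t,s)$ be a Carathéodory function that is uniformly Lipschitz in $s$ and vanishes at $s=0$. Then $\partial_ty+Ay+F(y)=r$ has a unique solution in $W(0,T)$ for every $r\in L^2(0,T;V^*)$ and every initial value in $L^2(\Omega)$. This is the linear theory [12, Chapter III] combined with the contraction principle.

If $y\in W$, then $\|y(t)\|^2$ and its derivative are integrable over $(0,\infty)$. Hence $\|y(t)\|\to0$ as $t\to\infty$, and $\sup_t\|y(t)\|\le C\|y\|_W$. Since $\int_\Omega|y|^3dx\le C\|y\|\,\|y\|_V^2$, we obtain the continuous embedding

$$W\subset L^p(0,\infty;L^2(\Omega))\cap L^3(Q).\tag{1.8}$$

## 2 Stability of the state and first order optimality conditions

By Theorem A.3, every $u\in U_{ad}$ has a unique state $y_u\in L^\infty(Q)$. We call $u$ *feasible* if $y_u\in L^2(Q)$, that is, if $J(u)<\infty$. A *local minimizer* is a feasible control that minimizes $J$ over a neighborhood in $U_{ad}$, for the norm of $U$.

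From now on we assume (1.4)–(1.6) and fix a feasible control $\bar u$. Its state $\bar y$ belongs to $W$ by Theorem A.3. The controls $u\in U_{ad}$ with $\|u-\bar u\|_U\le1$ form a bounded subset of $L^p(0,\infty;L^2(\omega))$. Hence (A.4) provides $M$ such that $|y_u|\le M$ for all of them. We put

$$\bar b=f'(\bar y),\qquad Lz=\partial_tz+Az+\bar bz,\qquad W_0=\{z\in W:z(0)=0\}.$$

**Lemma 2.1.** *The operator $L:W_0\to L^2(0,\infty;V^*)$ is an isomorphism. Moreover, there are $\varepsilon_0,C_0>0$ such that every $u\in U_{ad}$ with $\|u-\bar u\|_U\le\varepsilon_0$ is feasible and satisfies*

$$\|y_u-\bar y\|_W\le C_0\|u-\bar u\|_U.\tag{2.1}$$

*Proof.* By (1.5) and (1.6), $f'(s)\ge-\delta a-C|s|$ for all $|s|\le M$. For $z\in V$ and $\xi\in L^\infty(\Omega)$ with $|\xi|\le M$, (F1) therefore gives

$$\langle Az,z\rangle+\int_\Omega f'(\xi)z^2dx\ge\big((1-\delta)c_a-C_1\|\xi\|\big)\|z\|_V^2 .$$

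Let $c=(1-\delta)c_a/2$ and $\eta=c/(2C_1)$. Choose $T_0$ such that $\|\bar y(t)\|\le\eta$ for $t\ge T_0$. Using (1.5) for $t<T_0$, we see that

$$\langle Az,z\rangle+\int_\Omega bz^2dx\ge c\|z\|_V^2-C_M\chi_{(0,T_0)}(t)\|z\|^2\qquad\forall z\in V\tag{2.2}$$

holds for $b=f'(\xi)$ whenever $|\xi|\le M$ and $\|\xi-\bar y(t)\|\le\eta$.

Now let $b$ be any coefficient with $|b|\le C_M$ that satisfies (2.2) for a.a. $t<T$. If $z\in W(0,T)$ solves $\partial_tz+Az+bz=r$ with $z(0)=0$, then

$$\frac d{dt}\|z\|^2+c\|z\|_V^2\le2C_M\chi_{(0,T_0)}\|z\|^2+\frac1c\|r\|_{V^*}^2 .$$

We apply Gronwall's lemma and then use the equation to bound $\partial_tz$. This gives

$$\|z(T)\|+\|z\|_{W(0,T)}\le C_0\|r\|_{L^2(0,T;V^*)},\tag{2.3}$$

with $C_0$ independent of $T$ and $b$. Taking $b=\bar b$ and using (F3) proves the first assertion.

The difference $w=y_u-\bar y$ satisfies $w(0)=0$ and

$$\partial_tw+Aw+b_uw=(u-\bar u)\chi_\omega,\qquad b_u=\int_0^1f'(\bar y+\theta w)\,d\theta.\tag{2.4}$$

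The coefficient $b_u$ satisfies (2.2) as long as $\|w(t)\|\le\eta$. Choose $\varepsilon_0\le1$ with $C_0\varepsilon_0<\eta$. A first time $T$ with $\|w(T)\|=\eta$ would contradict (2.3). Hence (2.3) applies to $w$ for every $T$, and (2.1) follows. ∎

**Lemma 2.2.** *The adjoint equation*

$$-\partial_t\bar\varphi+A\bar\varphi+\bar b\bar\varphi=\bar y-y_d,\qquad\lim_{t\to\infty}\|\bar\varphi(t)\|=0,\tag{2.5}$$

*has a unique solution $\bar\varphi\in W$. It belongs to $L^\infty(Q)$ and satisfies*

$$\int_0^\infty\langle Lz,\bar\varphi\rangle\,dt=\int_Q(\bar y-y_d)z\,dx\,dt\qquad\forall z\in W_0.\tag{2.6}$$

*Proof.* Since $L$ is an isomorphism, (2.6) defines a unique $\bar\varphi\in L^2(0,\infty;V)$. Functions $z$ with compact support in time yield the differential equation in (2.5). Thus $\bar\varphi\in W$, and the limit condition follows. Conversely, every solution in $W$ satisfies (2.6), by integration by parts.

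By (1.8), $r=\bar y-y_d-\bar b\bar\varphi$ lies in $L^p(0,\infty;L^2(\Omega))$. For $T>1$, the function $\psi(t)=\min\{t,1\}\,\bar\varphi(T-t)$ satisfies $\psi(0)=0$ and

$$\partial_t\psi+A\psi=\min\{t,1\}\,r(T-t)+\chi_{(0,1)}(t)\,\bar\varphi(T-t)\quad\text{on }(0,T).$$

Lemma A.2 with $k_0=0$ gives $|\bar\varphi|\le K(\|r\|_p+\|\bar\varphi\|_p)$ in $Q_{T-1}$, and $T$ is arbitrary. ∎

Set $\bar d=\bar\varphi|_{Q_\omega}+\nu\bar u$. For $u$ as in Lemma 2.1 we write

$$h=u-\bar u,\qquad w=y_u-\bar y,\qquad R=f(y_u)-f(\bar y)-\bar bw=(b_u-\bar b)w .$$

Then $Lw=h\chi_\omega-R$. Expanding the squares in $J$ and taking $z=w$ in (2.6), we obtain the identity from which all the optimality conditions will follow:

$$J(u)-J(\bar u)=(\bar d,h)_U+\frac\nu2\|h\|_U^2+\int_Q\Big(\frac12w^2-\bar\varphi R\Big)dx\,dt.\tag{2.7}$$

**Theorem 2.3.** *As $u\to\bar u$ in $U_{ad}$,*

$$J(u)-J(\bar u)=(\bar d,h)_U+o(\|h\|_U).\tag{2.8}$$

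*If $\bar u$ is a local minimizer of (P), then its state and adjoint state $\bar y,\bar\varphi\in W\cap L^\infty(Q)$ satisfy (1.1), (2.5), and*

$$\int_{Q_\omega}(\bar\varphi+\nu\bar u)(u-\bar u)\,dx\,dt\ge0\qquad\forall u\in U_{ad}.\tag{2.9}$$

*Proof.* By (2.1), every sequence of controls tending to $\bar u$ has a subsequence along which $w\to0$ a.e., and hence $b_u\to\bar b$ a.e. Dominated convergence shows that $\|\bar\varphi(b_u-\bar b)\|_{L^2(Q)}\to0$ as $u\to\bar u$. Consequently $\int_Q\bar\varphi R\,dx\,dt=o(\|h\|_U)$, and (2.8) follows from (2.7) and (2.1). To obtain (2.9), apply (2.8) to $\bar u+\rho(u-\bar u)$ and let $\rho\downarrow0$. ∎

Let $P$ denote the projection of $L^2(\omega)$ onto $K_{ad}$.

**Corollary 2.4.** *For $v\in U$, the function $t\mapsto P(v(t))$ is the projection of $v$ onto $U_{ad}$. In particular, (2.9) is equivalent to*

$$\bar u(t)=P\big(-\bar\varphi(t)|_\omega/\nu\big)\quad\text{for a.a. }t.\tag{2.10}$$

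*Proof.* The function belongs to $U_{ad}$ because $\|P(v(t))-\bar u(t)\|_\omega\le\|v(t)-\bar u(t)\|_\omega$, and it minimizes the distance to $v$ at each time. Inequality (2.9) says that $\bar u$ is the projection of $-\bar\varphi|_{Q_\omega}/\nu$ onto $U_{ad}$. ∎

## 3 Necessary and sufficient second order conditions

We now assume (1.7) as well. For $v\in U$ let $z_v=L^{-1}(v\chi_\omega)$, and define the continuous quadratic form

$$B(v)=\int_Q\big[1-\bar\varphi f''(\bar y)\big]z_v^2\,dx\,dt+\nu\|v\|_U^2 .$$

The expressions $(\bar d,v)_U$ and $B(v)$ are those denoted by $J'(\bar u)v$ and $J''(\bar u)v^2$ in [4].

**Theorem 3.1.** *As $u\to\bar u$ in $U_{ad}$,*

$$J(u)-J(\bar u)=(\bar d,h)_U+\tfrac12B(h)+o(\|h\|_U^2).\tag{3.1}$$

*Proof.* Taylor's formula gives $R=\frac12e_uw^2$, where $e_u=2\int_0^1(1-\theta)f''(\bar y+\theta w)\,d\theta$ is bounded by $C_M'$. By (1.8), (2.1), and dominated convergence as in the preceding section,

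$$\Big|\int_Q\bar\varphi\,(e_u-f''(\bar y))w^2\,dx\,dt\Big|\le\|\bar\varphi\,(e_u-f''(\bar y))\|_{L^3(Q)}\|w\|_{L^3(Q)}^2=o(\|h\|_U^2).$$

Next, $w-z_h=-L^{-1}R$, and $|R|\le C|w|^{3/2}$ because $|w|\le2M$. Hence

$$\|w-z_h\|_{L^2(Q)}\le C\|w\|_{L^3(Q)}^{3/2}\le C\|h\|_U^{3/2}.$$

Since $\bar\varphi f''(\bar y)$ is bounded, replacing first $e_u$ by $f''(\bar y)$ and then $w$ by $z_h$ changes (2.7) by $o(\|h\|_U^2)$. ∎

The next lemma gives sufficiency for both types of constraints.

**Lemma 3.2.** *Let $\mathcal T\subset U$ be a closed convex cone containing $U_{ad}-\bar u$. Let $0\le\mu\in L^\infty(0,\infty)$ satisfy*

$$(\bar d,h)_U\ge\frac12\int_0^\infty\mu\|h\|_\omega^2\,dt\qquad\forall h\in U_{ad}-\bar u.\tag{3.2}$$

*Suppose that $H(v)=B(v)+\int_0^\infty\mu\|v\|_\omega^2\,dt$ is positive for every $v\in\mathcal T\setminus\{0\}$ with $(\bar d,v)_U=0$. Then there are $\kappa,\varepsilon>0$ such that*

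$$J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|_U^2\qquad\forall u\in U_{ad}\text{ with }\|u-\bar u\|_U\le\varepsilon.\tag{3.3}$$

*Proof.* Otherwise there are $u_k\in U_{ad}$ with $0<\rho_k=\|u_k-\bar u\|_U\to0$ and $J(u_k)-J(\bar u)\le\rho_k^2/k$. Passing to a subsequence, we have $v_k=(u_k-\bar u)/\rho_k\rightharpoonup v\in\mathcal T$, with $\|v\|_U\le1$. From (2.8) and (3.2) we get $(\bar d,v)_U=0$. From (3.1) and (3.2) we get $\limsup_kH(v_k)\le0$.

Since $z_{v_k}\rightharpoonup z_v$ in $W$,

$$\int_Q\bar\varphi f''(\bar y)z_{v_k}^2\,dx\,dt\to\int_Q\bar\varphi f''(\bar y)z_v^2\,dx\,dt .$$

Indeed, the integrals over $Q_T$ converge by (F2). By (1.8), those over $Q\setminus Q_T$ are bounded by $C\|\bar\varphi\|_{L^3(Q\setminus Q_T)}$, which is independent of $k$ and tends to zero as $T\to\infty$.

The other terms of $H$ are weakly lower semicontinuous, and $\nu\|v_k\|_U^2=\nu$. Therefore

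$$H(v)+\nu\,(1-\|v\|_U^2)\le\liminf_kH(v_k)\le0 .$$

The left side is positive both for $v=0$ and for $v\ne0$, a contradiction. ∎

### 3.1 Case I: the ball constraint (1.2)

Let $\bar u$ satisfy (2.9). We define $\bar\lambda(t)=\|\bar d(t)\|_\omega$, which is a bounded function, and

$$I_\gamma=\{t:\|\bar u(t)\|_\omega=\gamma\},\qquad I_\gamma^+=\{t\in I_\gamma:\bar\lambda(t)>0\}.$$

By (2.10), $\bar d(t)=0$ if $\|\bar\varphi(t)\|_\omega\le\nu\gamma$. Otherwise $\bar u(t)=-\gamma\bar\varphi(t)|_\omega/\|\bar\varphi(t)\|_\omega$. Thus

$$\bar d=-\frac{\bar\lambda}\gamma\,\bar u,\qquad\bar\lambda=0\ \text{ a.e. outside }I_\gamma^+.\tag{3.4}$$

For $u=\bar u+h\in U_{ad}$ and $t\in I_\gamma$ we have $\|u\|_\omega^2=\gamma^2+2(\bar u,h)_\omega+\|h\|_\omega^2$. Consequently

$$(\bar d,h)_U=\frac1{2\gamma}\int_0^\infty\bar\lambda\|h\|_\omega^2\,dt+\frac1{2\gamma}\int_0^\infty\bar\lambda\,\big(\gamma^2-\|u\|_\omega^2\big)\,dt.\tag{3.5}$$

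We set

$$\mathcal T=\{v\in U:(\bar u(t),v(t))_\omega\le0\text{ a.e. on }I_\gamma\},\qquad C_{\bar u}=\{v\in\mathcal T:(\bar d,v)_U=0\},$$

$$H(v)=B(v)+\frac1\gamma\int_0^\infty\bar\lambda\|v\|_\omega^2\,dt .$$

By (3.4), every $v\in C_{\bar u}$ satisfies $(\bar u(t),v(t))_\omega=0$ a.e. on $I_\gamma^+$. Hence $C_{\bar u}$ is the critical cone of [4]. The form $H$ is the Hessian of the Lagrange function given in [4, (3.7)].

**Theorem 3.3.** *Assume (1.4)–(1.7), and let $K_{ad}$ be given by (1.2).*

*(i) If $\bar u$ is a local minimizer of (P), then $H(v)\ge0$ for all $v\in C_{\bar u}$.*

*(ii) If $\bar u$ is feasible, satisfies (2.9), and $H(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then (3.3) holds for some $\kappa,\varepsilon>0$.*

*Proof.* (i) For $v\in C_{\bar u}$ and $\rho>0$ define $u_\rho\in U_{ad}$ by

$$u_\rho(t)=P(\bar u(t)+\rho v(t))=\frac{\bar u(t)+\rho v(t)}{N_\rho(t)},\qquad N_\rho(t)=\max\Big\{1,\frac{\|\bar u(t)+\rho v(t)\|_\omega}\gamma\Big\}.$$

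If $t\notin I_\gamma$, then $N_\rho(t)=1$ for small $\rho$. If $t\in I_\gamma$, then $1\le N_\rho(t)^2\le1+\rho^2\|v(t)\|_\omega^2/\gamma^2$. So $v_\rho=(u_\rho-\bar u)/\rho$ satisfies $v_\rho(t)\to v(t)$ for a.a. $t$ as $\rho\downarrow0$. Since $\|v_\rho(t)\|_\omega\le\|v(t)\|_\omega$, we have $v_\rho\to v$ in $U$.

On $I_\gamma^+$ the vectors $\bar u(t)$ and $v(t)$ are orthogonal, so that $\|u_\rho(t)\|_\omega=\gamma$. The last integral in (3.5) therefore vanishes for $u=u_\rho$. For small $\rho$, (3.1) now gives

$$0\le\frac{J(u_\rho)-J(\bar u)}{\rho^2}=\frac12H(v_\rho)+o(1)\longrightarrow\frac12H(v).$$

(ii) The cone $\mathcal T$ contains $U_{ad}-\bar u$ by the Cauchy–Schwarz inequality. Identity (3.5) gives (3.2) with $\mu=\bar\lambda/\gamma$. Thus Lemma 3.2 applies. ∎

### 3.2 Case II: the box constraint (1.3)

Here we set

$$\mathcal T=\{v\in U:v\ge0\text{ a.e. on }\{\bar u=\alpha\},\ v\le0\text{ a.e. on }\{\bar u=\beta\}\},$$

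and again $C_{\bar u}=\{v\in\mathcal T:(\bar d,v)_U=0\}$.

**Theorem 3.4.** *Assume (1.4)–(1.7), and let $K_{ad}$ be given by (1.3).*

*(i) If $\bar u$ is a local minimizer of (P), then $B(v)\ge0$ for all $v\in C_{\bar u}$.*

*(ii) If $\bar u$ is feasible, satisfies (2.9), and $B(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then (3.3) holds for some $\kappa,\varepsilon>0$.*

*Proof.* (i) For $v\in C_{\bar u}$ let $u_\rho=\operatorname{Proj}_{[\alpha,\beta]}(\bar u+\rho v)$ and $v_\rho=(u_\rho-\bar u)/\rho$. Then $|v_\rho|\le|v|$, and at almost every point $v_\rho=v$ for small $\rho$. Hence $v_\rho\to v$ in $U$.

By (2.10), $\bar u=\alpha$ where $\bar d>0$, and $\bar u=\beta$ where $\bar d<0$. So $\bar dv$ is nonnegative and has integral zero. It follows that $\bar dv=0$ a.e., and hence $\bar dv_\rho=0$ a.e. For small $\rho$, (3.1) gives

$$0\le\frac{J(u_\rho)-J(\bar u)}{\rho^2}=\frac12B(v_\rho)+o(1)\longrightarrow\frac12B(v).$$

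(ii) Apply Lemma 3.2 with $\mu=0$, for which (3.2) is (2.9). ∎

## 4 Appendix: the $L^\infty$ estimate

We consider the equation

$$\partial_ty+Ay+f(y)=g,\qquad y(0)=y_0,\tag{A.1}$$

which becomes (1.1) when $g$ is replaced by $g+u\chi_\omega$. Of the hypotheses on $f$, only (1.4) and (1.5) are used. The notion of solution is that of [4].

**Definition A.1.** A solution of (A.1) is a function that, for each $T<\infty$, lies in $W(0,T)\cap L^\infty(Q_T)$ and satisfies (A.1) on $(0,T)$.

**Lemma A.2.** *There is a constant $K$, depending only on $\Omega$, $a$, and $p$, with the following property. Let $T<\infty$, $k_0\ge0$, and $g\in L^p(0,T;L^2(\Omega))$. Let $y\in W(0,T)$ satisfy $|y(0)|\le k_0$ and*

$$\partial_ty+Ay=r\in L^2(Q_T),\qquad r\operatorname{sign}y\le|g|\ \text{ a.e. on }\{|y|>k_0\}.$$

*Then $|y|\le k_0+K\|g\|_p$ a.e. in $Q_T$.*

*Proof.* The function $-y$ satisfies the same hypotheses, so it suffices to bound $y$ from above.

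*Step I - Small support gives strong damping.* Let $w\in V$ vanish outside a set of measure at most $m$. Hölder's inequality and (F1), applied to $w^2$, give

$$\|w\|^2\le m^{1/n}\|w^2\|_{L^{n/(n-1)}(\Omega)}\le Cm^{1/n}\|w^2\|_{W^{1,1}(\Omega)}\le C'm^{1/n}\|w\|\,\|w\|_V .$$

Hence there is $c=c(\Omega,a)>0$ for which the Faber–Krahn type inequality

$$\langle Aw,w\rangle\ge c\,m^{-2/n}\|w\|^2\tag{A.2}$$

holds.

*Step II - Raising the level.* Let $p'$ be the conjugate exponent of $p$, and put

$$D=c^{-1/p'}\|g\|_p,\qquad\sigma=\frac2{np'}-\frac12 .$$

The condition $p>4/(4-n)$ says exactly that $\sigma>0$. We claim that, for $k\ge k_0$ and $m>0$,

$$\sup_{t\in[0,T]}|\{y(t)>k\}|\le m\quad\Longrightarrow\quad\sup_{t\in[0,T]}|\{y(t)>k+2Dm^\sigma\}|\le\frac m4.\tag{A.3}$$

To prove this, test the equation with $w=(y-k)^+$. We have $w(0)=0$ and $rw\le|g|w$. Also $\langle Ay,w\rangle\ge\langle Aw,w\rangle$, because $ak\ge0$. With $\Lambda=cm^{-2/n}$, (F2) and (A.2) yield

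$$\frac12\frac d{dt}\|w\|^2+\Lambda\|w\|^2\le\|g\|\,\|w\| .$$

Thus, for every $\epsilon>0$, the derivative of $(e^{2\Lambda t}\|w\|^2+\epsilon)^{1/2}$ is at most $e^{\Lambda t}\|g\|$. Integrating, letting $\epsilon\to0$, and using Hölder's inequality, we find

$$\|w(t)\|\le\int_0^te^{-\Lambda(t-s)}\|g(s)\|\,ds\le\Lambda^{-1/p'}\|g\|_p=Dm^{\sigma+1/2}.$$

If $D=0$, then $w=0$ and (A.3) is clear. Otherwise Chebyshev's inequality gives $|\{w(t)>2Dm^\sigma\}|\le m/4$, which is (A.3).

*Step III - Summation.* The premise of (A.3) holds for $k=k_0$ and $m=|\Omega|$. After $j$ applications of (A.3), the bound on the measure is $4^{-j}|\Omega|$, while the level is at most

$$k_\infty=k_0+2D\sum_{i=0}^\infty\big(4^{-i}|\Omega|\big)^\sigma=k_0+K\|g\|_p,\qquad K=\frac{2c^{-1/p'}|\Omega|^\sigma}{1-4^{-\sigma}} .$$

Therefore $|\{y(t)>k_\infty\}|=0$ for every $t\in[0,T]$. ∎

**Theorem A.3.** *Assume (1.4) and (1.5). Let $y_0\in L^\infty(\Omega)$ and $g\in L^p(0,\infty;L^2(\Omega))$, where $p\in[2,\infty]$ and $p>4/(4-n)$. Then (A.1) has a unique solution $y$, and*

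$$K_\infty:=\|y\|_{L^\infty(Q)}\le\max\{\|y_0\|_{L^\infty(\Omega)},M_f\}+K\|g\|_{L^p(0,\infty;L^2(\Omega))}.\tag{A.4}$$

*If in addition $g,y\in L^2(Q)$, then $y\in W$, $\lim_{t\to\infty}\|y(t)\|=0$, and*

$$\|y\|_{L^\infty(0,\infty;L^2(\Omega))}+\|y\|_{L^2(0,\infty;V)}\le K_1\big(\|y_0\|+\|g\|_{L^2(Q)}+\|y\|_{L^2(Q)}\big),\tag{A.5}$$

$$\|f(y)\|_{L^q(Q)}\le C_{K_\infty}\|y\|_{L^q(Q)}\qquad\text{for }q=2\text{ and }q=\infty,\tag{A.6}$$

*where $K_1$ depends only on $c_a$ and $C_{M_f}$.*

*Proof.* Let $k_0=\max\{\|y_0\|_{L^\infty(\Omega)},M_f\}$, and let $M$ be the right side of (A.4). The function $f_M(s)=f(\operatorname{Proj}_{[-M,M]}s)$ is uniformly Lipschitz, and $f_M(s)s\ge0$ for $|s|\ge M_f$. By (F3), equation (A.1) with $f_M$ in place of $f$ has a unique solution $y$ lying in $W(0,T)$ for every $T$. Lemma A.2 with $r=g-f_M(y)$ gives $|y|\le M$. So $y$ solves (A.1) and satisfies (A.4).

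Any two solutions are bounded in $Q_T$. They therefore solve a common truncated equation there, and coincide by (F3).

Now let $g,y\in L^2(Q)$. By (1.4) and (1.5), $f(s)s\ge-C_{M_f}s^2$ for all $s$. Testing with $y$ gives, for every $t$,

$$\frac12\|y(t)\|^2+c_a\int_0^t\|y\|_V^2\,ds\le\frac12\|y_0\|^2+\|g\|_{L^2(Q)}\|y\|_{L^2(Q)}+C_{M_f}\|y\|_{L^2(Q)}^2 .$$

This proves (A.5). The pointwise bound $|f(y)|\le C_{K_\infty}|y|$ proves (A.6). Finally, $\partial_ty=g-Ay-f(y)\in L^2(0,\infty;V^*)$. Hence $y\in W$, and so $\|y(t)\|\to0$. ∎

**Remark A.4.** Theorem A.3 contains every assertion of [4, Theorem A.2]. In particular, (A.4) implies the bound [4, (A.5)] with constant $\max\{1,K\}$. It also shows that the terms $\|y\|_{L^2(Q)}$ and $\|g\|_{L^2(Q)}$ can be omitted from that bound, without any monotonicity of $f$.
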